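# Random Tag Noise Improves the Worst-Case Precision of Pairwise Tag Ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Image tags are often ranked by minimizing a convex loss over all pairs of an assigned and an unassigned tag, an approach reported to tolerate missing tags. We ask what random corruption of the tags does to the precision of the ranking that minimizes the expected loss over unrestricted scores. In the worst case, corruption helps. With clean tags, the top $K$ of $m$ tags chosen by the logistic loss can have only a $(\sqrt2+o(1))\sqrt{K/m}$ fraction of the optimal precision as $K/m\to0$, and this constant is exact. If each true tag is deleted independently with probability $\theta<1$, the fraction is at least $\theta$. This holds for every $K$, $m$ and tag distribution, and for every convex, differentiable, nonincreasing loss that is bounded below and has negative slope at zero. If false tags are also inserted independently with probability $\eta<1-\theta$, we determine the limiting worst-case fraction as $K/m\to0$ in closed form. It is the same for all these losses. For the logistic loss, we extend the deletion guarantee to approximate minimizers.**

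***Index Terms*— Tag ranking, missing tags, label noise, pairwise loss, precision, consistency.**

## I. Introduction

AN image annotation system usually displays a few tags from a large vocabulary, and it is judged by how many of them are correct. A common way to train it is to penalize every unassigned tag that scores close to or above an assigned one [1], [2]. Feng, Feng, and Jin [3] combine the logistic version of this loss with trace norm regularization. In one experiment they randomly discard 40% to 80% of the training tags, treat the discarded tags as irrelevant, and find that precision changes little over this range.

Such observations are usually described as robustness [3], [4]: clean tags define the right target, and corruption does not move it far. However, pairwise losses can order tags incorrectly even with unlimited clean data [5], [6]. This suggests a different question about the experiment. *What fraction of the optimal precision does the pairwise loss guarantee, as a function of the amount of corruption?*

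We answer this question for minimizers of the expected loss over unrestricted scores, and for the class of differentiable convex losses defined in Section III-A. Suppose that true tags are deleted with probability $\theta$ and false tags are inserted with probability $\eta$, independently, with $\theta+\eta<1$. Precision is always measured against the true tags. When $K$ of $m$ tags are returned and $K/m\to0$, the guaranteed fraction converges to

$$\gamma(\theta,\eta)=1-\left(\frac{1-\theta-\eta}{\sqrt{\eta(1-\eta)}+\sqrt{(1-\theta)(1-\eta)+\theta\eta}}\right)^{2}. \tag{1}$$

In particular,

$$\gamma(0,0)=0,\qquad \gamma(\theta,0)=\theta,\qquad \gamma(0,\eta)=\frac{2\sqrt\eta}{1+\sqrt\eta}.$$

Clean annotation is the only case in which the limit is zero. For that case we find the exact rate of decay for every strictly decreasing Lipschitz loss in the class. For pure deletion, the guarantee $\theta$ holds at every $K$ and $m$. These are worst-case statements, and they do not say that noise improves precision on every distribution.

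Section II discusses earlier work. Section III states and proves the results, Section IV evaluates them on examples, and Section V concludes.

## II. Related Work

We discuss two lines of work, on the bias of ranking losses and on corrupted labels.

### A. Consistency of Ranking Losses

Building on Duchi et al. [5], Gao and Zhou [6] showed that convex pairwise losses are inconsistent for multilabel ranking. Consistent alternatives include univariate losses [7], [8] and order-preserving losses [9], [10]. Pairwise losses nevertheless often perform well, which Wu et al. [11] explain through generalization bounds. These studies do not determine how much precision the inconsistent pairwise loss can lose.

Struminsky et al. [12] quantify inconsistency for a quadratic surrogate. Closest in spirit to our work, Gölz et al. [13] study the worst-case utility ratio of a Bradley–Terry model fitted to heterogeneous users. They show that randomness in the comparisons can make this ratio independent of the number of alternatives. In their model, randomness reveals preference intensities that deterministic comparisons hide. In ours, the clean tags already contain all the information, and noise helps by changing the weights of the pairs in the loss.

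### B. Learning With Missing and Noisy Tags

Bucak et al. [4] study ranking with incomplete assignments, and Haddad [14] asks which ranking losses tolerate class-conditional noise. A standard remedy for noise is to construct an unbiased estimate of the clean loss [15], [16]. For pairwise losses, such a correction restores the clean minimizers, and hence also the vanishing guarantee of Theorem 1 below. The idea that noise acts as a regularizer is classical [17]. To our knowledge, neither (1) nor the bounds below have appeared before.

## III. Tag Ranking With Corrupted Tags

We first set up the problem and prove two lemmas. We then treat clean tags, missing tags, and general noise in turn.

### A. A Framework for Worst-Case Precision

Unrestricted scores can be optimized separately for each image, so we fix one image. Its true tags $\mathbf y\in\{0,1\}^m$ follow an arbitrary distribution. Write $p_j=\Pr(y_j=1)$, $p(X)=\sum_{j\in X}p_j$, and $\bar p=\frac1m\sum_jp_j$. The observed tags $\tilde{\mathbf y}$ are obtained by independently changing each 1 to 0 with probability $\theta$ and each 0 to 1 with probability $\eta$. Throughout, $\kappa=1-\theta-\eta>0$.

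The loss of [3] for scores $\mathbf s\in\mathbb R^m$ is

$$\varepsilon(\mathbf s,\tilde{\mathbf y})=2\sum_{j,k}\tilde y_j(1-\tilde y_k)\,\ell(s_j-s_k).$$

We call $\ell$ *admissible* if it is convex, differentiable, nonincreasing and bounded below, with $\ell'(0)<0$. The logistic, exponential and squared hinge losses are admissible; the hinge loss is not. Put $g=\ell'/\ell'(0)$. This function is continuous and nonincreasing, with $g(0)=1$ and $g(+\infty)=0$. Let $\Lambda=g(-\infty)\in[1,\infty]$. For the logistic loss $\ell(z)=\log(1+e^{-z})$, we have $g(z)=2/(1+e^z)$ and $\Lambda=2$.

Up to a positive factor and an additive constant, the expected loss is

$$R(\mathbf s)=\frac1{|\ell'(0)|}\sum_{j,k}a_{jk}\,\ell(s_j-s_k),\qquad a_{jk}=\mathrm E[(\eta+\kappa y_j)(1-\eta-\kappa y_k)]. \tag{2}$$

The factor is 1 for the logistic loss. Note that $a_{jk}\ge0$ and $a_{jk}-a_{kj}=\kappa(p_j-p_k)$.

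For $1\le K<m$, let $S$ consist of $K$ tags with the highest scores, and let $T$ consist of $K$ tags with the largest $p_j$. Their expected precisions are $p(S)/K$ and $p(T)/K$. The *worst-case precision ratio* is

$$\Gamma(m,K)=\inf\frac{p(S)}{p(T)},$$

where the infimum is over all distributions with $\bar p>0$, all minimizers of $R$, and all ways of breaking ties. A lower bound on $\Gamma$ applies image by image, so it also applies to precision averaged over images.

To analyze $R$, define

$$F_{jk}(z)=a_{jk}\,g(z-s_k)-a_{kj}\,g(s_k-z),\qquad F_{jk}=F_{jk}(s_j).$$

One can view $F_{jk}(z)$ as the upward force that tag $k$ would exert on tag $j$ if $j$ had score $z$. It is nonincreasing in $z$, and $F_{jk}(s_k)=\kappa(p_j-p_k)$. Moreover, $F_{jk}=-F_{kj}$ and $-\partial R/\partial s_j=\sum_kF_{jk}$. We write $F(X,Y)=\sum_{j\in X,k\in Y}F_{jk}$.

Let $O$ be the complement of $S$, and let $t=\max_{k\in O}s_k$. For every tag $k$ and every $i\in S$, put

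$$c_k=g((t-s_k)_+),\quad h_k=g(-(t-s_k)_+)-c_k,$$
$$c_i'=g(s_i-t),\quad h_i'=g(t-s_i)-c_i'.$$

All four quantities are nonnegative, with $c_k,c'_i\le1$ and $1\le c_k+h_k\le\Lambda$. For $k\in S$ we have $c_k=1$ and $h_k=0$. For every tag $j$,

$$F_{jk}(t)=\kappa(p_j-p_k)c_k-a_{kj}h_k\qquad(k\in O), \tag{3}$$
$$F_{ji}(t)=\kappa(p_j-p_i)c'_i+a_{ji}h'_i\qquad(i\in S). \tag{4}$$

Let $C=\sum_kc_k$ and $U=\sum_kh_k$. Let $q_c$ and $q_h$ be the averages of the $p_k$ with weights $c_k$ and $h_k$, taking $q_h=\bar p$ if $U=0$. Finally, set

$$\Phi_j=\sum_{k\in O}F_{jk}(t)+\sum_{i\in S}F_{ji}(s_i)=\kappa(p_j-q_c)C-\sum_ka_{kj}h_k. \tag{5}$$

*Lemma 1:* Suppose that $\mathbf s$ minimizes $R$.

(a) $\sum_{i\in S}\Phi_i\ge0$, and $\Phi_l\le0$ for every $l\in O$.

(b) Let $Z_{jk}=a_{jk}(1-g(s_j-s_k))+a_{kj}(g(s_k-s_j)-1)$. If $\phi_k$ is a nondecreasing function of $s_k$, then

$$\kappa m\sum_k\phi_k(p_k-\bar p)=\sum_{j<k}(\phi_j-\phi_k)Z_{jk},$$

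and every term on the right is nonnegative.

(c) $q_h\le\bar p\le q_c\le p(S)/K$.

*Proof:* Stationarity gives $\sum_kF_{jk}=0$ for every $j$. Summing over $S$ and using antisymmetry gives $F(S,O)=0$. Therefore

$$\sum_{i\in S}\Phi_i=\sum_{i\in S,k\in O}F_{ik}(t)\ge F(S,O)=0.$$

For $l\in O$, every argument in (5) is at least $s_l$, so $\Phi_l\le\sum_kF_{lk}=0$. This proves (a).

For (b), observe that $Z_{jk}=\kappa(p_j-p_k)-F_{jk}$. Thus $Z$ is antisymmetric and its $j$th row sums to $\kappa m(p_j-\bar p)$, which gives the identity. Also, $Z_{jk}\ge0$ when $s_j\ge s_k$.

Applying (b) to $\phi_k=-h_k$ and to $\phi_k=c_k$ gives the first two inequalities of (c). The third follows from (a) and (5). ∎

All our upper bounds use one family of distributions. Split the vocabulary into blocks $J,L,B$ of sizes $K$, $K$ and $N=m-2K\ge1$. Fix $0<q<\delta<1-q$ and draw $\xi$ uniformly from $[0,1]$. The true tags are

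$$\text{all of }B\text{ if }\xi\le q,\qquad \text{all of }J\text{ if }\xi\le\delta,\qquad \text{all of }L\text{ if }\xi>q.$$

The tags in $L$ are the best ones. The tags in $J$ are less likely, but on clean data they never lose a comparison to the large block $B$. For $j\in J$ and $k\in B$, let $\varphi_J(z)=a_{jk}g(z)-a_{kj}g(-z)$, and define $\varphi_L$ in the same way.

*Lemma 2:* For this distribution, $R$ has a minimizer. If some $z_0$ satisfies $\varphi_J(z_0)>K/N$ and $\varphi_L(z_0)<-K/N$, then some minimizer ranks $J$ strictly first, and hence $\Gamma(m,K)\le\delta/(1-q)$. For strictly convex $\ell$, the minimizer is unique up to a common shift.

*Proof:* The weights $a_{jk}$ are positive from $J$ to $B$, from $B$ to $L$, and from $L$ to $J$. They thus form a strongly connected graph, as in Ford's condition [18]. Since $\ell$ is bounded below and $\ell(-\infty)=\infty$, the sublevel sets of $R$ are compact modulo shifts. This gives existence, and uniqueness in the strictly convex case.

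By averaging over permutations within blocks and then shifting, we obtain a minimizer with block scores $s_J,s_L,0$. For $j\in J$ and $l\in L$, stationarity reads

$$N\varphi_J(s_J)=-KF_{jl},\qquad N\varphi_L(s_L)=KF_{jl}.$$

If $s_J\le s_L$, then $F_{jl}\ge\kappa(p_j-p_l)\ge-1$. Hence $\varphi_J(s_J)\le K/N$ and $\varphi_L(s_L)\ge-K/N$. Both functions are nonincreasing, so $s_J>z_0>s_L$, a contradiction. Thus $s_J>s_L$.

If $s_J\le0$, then $0=\varphi_J(s_J)+\varphi_L(s_L)\ge\varphi_J(0)+\varphi_L(0)>0$, again a contradiction. So $J$ is strictly first. ∎

### B. Clean Tags

*Theorem 1:* Let $\theta=\eta=0$ and $K/m\to0$. Every admissible loss has $\Gamma(m,K)\le(2+o(1))\sqrt{K/m}$. If the loss is also strictly decreasing, then

$$\sqrt{m/K}\;\Gamma(m,K)\longrightarrow\frac2{\sqrt\Lambda},$$

where the limit is zero if $\Lambda=\infty$. For the logistic loss, the limit is $\sqrt2$.

*Proof:* The upper bound comes from Lemma 2 and the lower bound from Lemma 1.

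*1) Step 1:* In the three-block distribution,

$$\varphi_J(z)=(\delta-q)g(z),\qquad \varphi_L(z)=(1-q)g(z)-q\,g(-z).$$

Fix $\tau>0$ and $0<M<\Lambda$. For small $K/m$, set $q=\sqrt{K/(MN)}$ and $\delta=(2+\tau)q$, and choose $z_0>0$ with $g(z_0)=Mq$. Then

$$\varphi_J(z_0)=(1+\tau)K/N,\qquad \varphi_L(z_0)\le-q\,(g(-z_0)-M).$$

Since $K/N=Mq^2$, Lemma 2 applies for small $q$ provided that $g(-z_0)-M$ stays above a positive constant. This always holds if $M<1$. If $\ell$ is strictly decreasing, then $z_0\to\infty$, so it holds for every $M<\Lambda$. In either case,

$$\limsup\sqrt{m/K}\,\Gamma\le(2+\tau)/\sqrt M.$$

Letting $\tau\downarrow0$, and $M\uparrow1$ or $M\uparrow\Lambda$, proves the upper bounds.

*2) Step 2:* Let $\Lambda<\infty$. It suffices to consider sequences of distributions and minimizers with $K/m\to0$ and $p(S)/p(T)\to0$. Put $L=T\setminus S$, $P=p(L)$ and $\delta=p(S)/K$. Then $P=(1-o(1))p(T)$, and Lemma 1(c) gives $\bar p\le q_c\le\delta=o(P/K)$. For clean tags, $p_j-p_k\le a_{jk}\le p_j$.

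Some $l\in L$ has $p_l\ge P/K$. For this tag, $\Phi_l\le0$ gives $(p_l-q_c)C\le\Lambda m\bar p$, so

$$C\le(1+o(1))\frac{\Lambda mK\bar p}{P}=o(m). \tag{6}$$

From $\sum_{i\in S}\Phi_i\ge0$, keeping only $k\in L$ in the last sum of (5), we obtain

$$(\delta-q_c)C\ge\sum_{l\in L}(p_l-\delta)h_l\ge\sum_{l\in L}p_lh_l-o(P). \tag{7}$$

Next we bound $q_c-\bar p$. For all tags $l$ and $k$,

$$(c_l-c_k)Z_{lk}\ge a_{lk}\big(c_l-c_k-g(s_l-s_k)\big).$$

If $s_l\ge s_k$, this follows from $Z_{lk}\ge a_{lk}(1-g(s_l-s_k))$ and $0\le c_l-c_k\le1$. Otherwise the left side is nonnegative and the right side is nonpositive. Stationarity also gives

$$\sum_ka_{lk}g(s_l-s_k)=\sum_ka_{kl}g(s_k-s_l)\le\Lambda m\bar p.$$

Apply Lemma 1(b) with $\phi_k=c_k$, keeping only the pairs with exactly one member in $L$. By (6),

$$(q_c-\bar p)C\ge\sum_{l\in L}\Big(p_lc_l-\frac Kmp_l-\bar p-\frac Cmp_l-\Lambda\bar p\Big)=\sum_{l\in L}p_lc_l-o(P). \tag{8}$$

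Adding (7) and (8) and using $c_l+h_l\ge1$ gives $(\delta-\bar p)C\ge(1-o(1))P$. By (6) and the arithmetic–geometric mean inequality,

$$\delta\ge\bar p+(1-o(1))\frac{P^2}{\Lambda mK\bar p}\ge(2-o(1))\frac{P}{\sqrt{\Lambda mK}}.$$

Multiplying by $K/p(T)$ completes the proof. ∎

In Step 1 the optimal precision tends to one, while the learned precision tends to zero. The failure therefore occurs on distributions where almost perfect annotation is possible.

### C. Missing Tags

*Theorem 2:* Let $\eta=0$. For every admissible loss and all $1\le K<m$,

$$\Gamma(m,K)\ge\theta.$$

*Proof:* Let $\mathbf s$ be any score vector with $\Delta:=\theta p(T)-p(S)>0$. We show that $\mathbf d=\theta\mathbf 1_T-\mathbf 1_S$ is a descent direction for $R$, so that $\mathbf s$ is not a minimizer.

*1) Step 1:* Put $J=S\setminus T$, $L=T\setminus S$, $H=S\cap T$ and $n=|J|=|L|$. Since $\kappa=1-\theta$,

$$\Delta=\theta p(L)-p(J)-\kappa p(H).$$

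In particular, $n\ge1$ and $\theta p(L)-p(J)\ge\Delta$. By antisymmetry,

$$\begin{aligned}-\nabla R(\mathbf s)^\top\mathbf d={}&\big[\theta F(L,O)-F(J,O)-\kappa F(H,O)\big]\\&+\theta\big[F(L,H)-F(J,H)\big]+\theta F(L,J).\end{aligned} \tag{9}$$

Deletion gives $a_{jk}=\kappa(p_j-\kappa\,\mathrm E[y_jy_k])$, and therefore

$$\kappa\theta p_j\le a_{jk}\le\kappa p_j. \tag{10}$$

*2) Step 2:* Tags in $L$ have scores at most $t$, and tags in $S$ have scores at least $t$. By monotonicity, replacing each $F_{jk}$ by $F_{jk}(t)$ in the two brackets of (9) cannot increase them.

By (3) and (10), each $k\in O$ then contributes to the first bracket at least

$$\kappa\Big(\theta\big[(p(L)-np_k)c_k-np_kh_k\big]-\big[(p(J)-np_k)c_k-\theta np_kh_k\big]-\kappa p(H)c_k\Big).$$

The terms in $h_k$ cancel, leaving $\kappa(\Delta+\kappa np_k)c_k\ge\kappa\Delta c_k$.

By (4) and (10), each $i\in H$ contributes to the second bracket at least

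$$\kappa\big[(p(L)-p(J))c_i'+(\theta p(L)-p(J))h_i'\big]\ge0.$$

Finally, $F_{lj}\ge F_{lj}(s_j)=\kappa(p_l-p_j)$ for $l\in L$ and $j\in J$. Thus the last term of (9) is at least $\kappa\theta n(p(L)-p(J))\ge\kappa n\Delta$. With $A=\sum_{k\in O}c_k\ge1$, we conclude that

$$-\nabla R(\mathbf s)^\top\mathbf d\ge\kappa(A+n)\Delta>0. \tag{11}$$

∎

One minimizer satisfies the bound for all $K$ at once. Summation by parts therefore gives the same factor $\theta$ for every unnormalized discounted cumulative gain with nonnegative, nonincreasing discounts. Theorem 4 will show that no admissible loss has a better factor for large vocabularies.

The proof uses the deletion model only through (10) and the identity $a_{jk}-a_{kj}=\kappa(p_j-p_k)$. These hold whenever each true tag survives with probability $\kappa$ and each pair survives with probability at most $\kappa^2$. They hold, for example, if one keeps a uniformly random fraction $\kappa$ of each image's tags, with unbiased random rounding of the count. Indeed, the rounded count has the same mean as the binomial count and no larger variance.

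The guarantee can also be obtained without discarding data, because

$$\frac1\kappa\,\mathrm E[\varepsilon(\mathbf s,\tilde{\mathbf y})\mid\mathbf y]=\varepsilon(\mathbf s,\mathbf y)+2\theta\sum_{j\ne k}y_jy_k\,\ell(s_j-s_k). \tag{12}$$

Deletion thus adds a penalty, with weight $\theta$, on score differences between tags that occur together. At $\theta=1$, the right side is the order-preserving pairwise loss of [9], [10], whose consistency is known.

Linear models such as that of [3] need not attain the unrestricted minimum. The next result applies to any measurable scoring function $f$ from images to $\mathbb R^m$. Let $R_{\mathbf x}$ be the risk (2) at image $\mathbf x$, and define the excess risk

$$\mathcal E(f)=\mathrm E_{\mathbf x}\big[R_{\mathbf x}(f(\mathbf x))-\inf R_{\mathbf x}\big].$$

Let $AP@K(f)$ be the expected precision of the top $K$ tags, and let $AP^*@K$ be its optimal value.

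*Theorem 3:* For the logistic loss with $\eta=0$,

$$AP@K(f)\ge\theta\,AP^*@K-\sqrt{\frac{10\,\mathcal E(f)}{(1-\theta)K}}.$$

*Proof:* Fix an image with $\Delta>0$, and keep the notation of the previous proof. For $0\le\tau\le1/10$, the quantity $-\nabla R(\mathbf s+\tau\mathbf d)^\top\mathbf d$ is given by (9) with $F_{jk}$ replaced by $F_{jk}(s_j+\tau(d_j-d_k))$. Since $|d_j-d_k|\le2$, each monotonicity comparison in Step 2 remains valid after its reference point is moved by $2\tau$. We bound the cost of moving these points back.

The function $|g'|$ is even and at most $\min(1/2,g)$, and $g(z-2\tau)\le e^{2\tau}g(z)$. By (10), $|F_{jk}'(z)|\le2\kappa|g'(z-s_k)|$.

In the first bracket of (9), a term with $k\in O$ therefore changes by at most $4\kappa\tau e^{2\tau}c_k$. For each $k$, the coefficients of these terms have total absolute value at most $2K$. The total cost is at most $8e^{0.2}\kappa\tau KA\le10\kappa\tau KA$. There are at most $2nK$ other terms, and each changes by at most $2\kappa\tau$. Hence (11) becomes

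$$-\nabla R(\mathbf s+\tau\mathbf d)^\top\mathbf d\ge\kappa(A+n)(\Delta-10K\tau).$$

Integrating up to $\tau=\Delta/(10K)\le1/10$ and using $A+n\ge2$ gives

$$R(\mathbf s)-\inf R\ge\frac{\kappa\Delta^2}{10K}.$$

Thus $\Delta/K\le\sqrt{10(R(\mathbf s)-\inf R)/(\kappa K)}$, which also holds when $\Delta\le0$. Averaging over images and applying Jensen's inequality proves the theorem. ∎

The constant does not depend on $m$. The excess risk itself may, and for a restricted model it includes the approximation error.

### D. Missing and Spurious Tags

*Theorem 4:* Fix an admissible loss and $\theta,\eta\ge0$ with $\theta+\eta<1$. Let $\gamma=\gamma(\theta,\eta)$ be given by (1). Then

$$\Gamma(m,K)\longrightarrow\gamma\qquad\text{as }K/m\to0.$$

Moreover, $\Gamma(m,1)\ge\gamma$ for every $m\ge2$. If $\eta>0$, then for all $1\le K<m$,

$$\Gamma(m,K)\ge\gamma\left(1+\frac{2K}{\eta(1-\gamma)(m-K)}\right)^{-1}. \tag{13}$$

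*Proof:* Put $v_0=\eta(1-\eta)$, $v_1=\theta(1-\theta)$ and $u(q)=v_0(1-q)+v_1q$. Expanding (2) gives

$$a_{kj}=u(p_k)-\kappa\eta(p_j-p_k)+\kappa^2\Pr(y_k=1,\,y_j=0). \tag{14}$$

Let $w=v_0+v_1+\kappa^2=(1-\theta)(1-\eta)+\theta\eta$. For $0<r<1$, define

$$\psi(r)=\frac{\kappa^2(1-r)}{v_0/r+v_1+\kappa^2}=\frac{\kappa^2}{v_0/r+w/(1-r)}.$$

The last denominator has infimum $(\sqrt{v_0}+\sqrt w)^2$, so $\sup_r\psi(r)=1-\gamma$. We first prove the upper bound, then a comparison inequality, and then the lower bounds.

*1) Step 1:* In the three-block distribution, fix $q\in(0,1/2)$ and write $\lambda=1-q$. For $z\ge0$, put $c=g(z)$ and $h=g(-z)-g(z)$. By (14),

$$\varphi_J(z)=\kappa(\delta-q)(c+\eta h)-u(q)h,$$
$$\varphi_L(z)=\kappa(\lambda-q)(c+\eta h)-(u(q)+\kappa^2q)h.$$

The function $\varphi_L$ is positive at zero. It is negative for large $z$, because $g(+\infty)=0$ and the weights from $B$ to $L$ are positive. Let $z^*$ be its largest root. At this root $h>0$, since $h=0$ would force $c=1$ and $\varphi_L>0$. Substitution shows that $\varphi_J(z^*)>0$ whenever

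$$\delta>\delta_0:=q+\frac{(\lambda-q)u(q)}{u(q)+\kappa^2q}.$$

For $\delta\in(\delta_0,\lambda)$, a point $z_0$ slightly above $z^*$ then has $\varphi_J(z_0)>0>\varphi_L(z_0)$. These values do not depend on $K$ or $m$, so Lemma 2 applies when $K/m$ is small. Hence

$$\limsup\Gamma\le\delta_0/\lambda=1-\psi(q/\lambda).$$

Since $q/\lambda$ ranges over $(0,1)$, we get $\limsup\Gamma\le\gamma$.

*2) Step 2:* Now consider any distribution and any minimizer. We claim that, for $j\in S$ and $\beta\ge0$,

$$\Phi_j\ge-\kappa\beta C\quad\Longrightarrow\quad p_j+\beta\ge\gamma p_l\ \text{ for every }l\in O. \tag{15}$$

Write $\mu=p_j+\beta$, $\lambda=p_l$, $q=q_h$ and $b=\min(q,1-\lambda)$. We may assume that $\mu<\lambda$. Substitute (14) into (5), noting that $u$ is affine and that $\sum_kh_k\Pr(y_k=1,y_l=0)\le bU$. The hypothesis and $\Phi_l\le0$ give, respectively,

$$\kappa(\mu-q_c)C+\kappa\eta(\mu-q)U\ge u(q)U,$$
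$$\kappa(\lambda-q_c)C+\kappa\eta(\lambda-q)U\le(u(q)+\kappa^2b)U.$$

Subtracting these, and separately using $q_c\ge q$ in the first, yields

$$(\lambda-\mu)(C+\eta U)\le\kappa bU,\qquad u(q)U\le\kappa(\mu-q)(C+\eta U).$$

It follows that $bU>0$ and $0<q\le\mu<\lambda$. Multiplying the two inequalities gives $(\lambda-\mu)u(q)\le\kappa^2b(\mu-q)$, which is equivalent to

$$1-\frac\mu\lambda\le\frac{\kappa^2(1-q/\lambda)}{u(q)/b+\kappa^2}. \tag{16}$$

We have $b\le q$, and also $b\lambda\le q(1-q)$. The latter is clear if $\lambda\le1-q$. Otherwise $\lambda>\max(q,1-q)$, and $b\lambda\le\lambda(1-\lambda)\le q(1-q)$. Thus $u(q)/b\ge v_0\lambda/q+v_1$, and the right side of (16) is at most $\psi(q/\lambda)\le1-\gamma$. This proves (15).

*3) Step 3:* For $K=1$, Lemma 1(a) and (15) with $\beta=0$ give $\Gamma(m,1)\ge\gamma$. For $\eta=0$, Theorem 2 gives $\Gamma(m,K)\ge\theta=\gamma$. It remains to prove (13), which gives the limit for $\eta>0$.

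Put $\delta=p(S)/K$. Since $p(T)\le K$, we may assume that $\delta\le\gamma$. Let $e_i=1-\eta-\kappa p_i\ge\kappa(1-p_i)$. By (2), $\eta e_i\le a_{ki}\le e_i$ for every $k$. Lemma 1(a) and $U\ge m-C$ give $\delta C\ge\eta(1-\delta)(m-C)$, and so

$$C\ge\eta(1-\gamma)m. \tag{17}$$

For $i\in S$ and $k\in O$,

$$F_{ik}=\kappa(p_i-p_k)g(s_i-s_k)-a_{ki}\big[g(s_k-s_i)-g(s_i-s_k)\big]\le\kappa p_ic_k-\eta e_ih'_i.$$

Since $F(S,O)=0$, summation gives

$$\sum_{i\in S}e_ih'_i\le\frac{\kappa\,p(S)\,C}{\eta(m-K)}. \tag{18}$$

For $j\in S$, we have $\sum_kF_{jk}(t)\ge\sum_kF_{jk}=0$. Hence, by (4) and (5),

$$\Phi_j\ge\sum_{i\in S}\big[\kappa(p_j-p_i)(1-c_i')-a_{ji}h_i'\big]\ge-\kappa p(S)-\sum_{i\in S}e_ih_i'.$$

By (17) and (18), every $j\in S$ satisfies the hypothesis of (15) with

$$\beta=\frac{2p(S)}{\eta(1-\gamma)(m-K)}.$$

Pairing the tags of $S\setminus T$ with those of $T\setminus S$ gives $p(S)+K\beta\ge\gamma p(T)$, which is (13). ∎

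## IV. Numerical Examples

The values in this section are calculated from the results above. We have not run experiments on image data.

### A. Example (I): A Vocabulary of 268 Tags

Take the logistic loss, $K=1$ and $m=268$, the size of the ESPGame vocabulary in [3]. Use the three-block distribution with $q=0.045$ and $\delta=0.09$, and choose $z_0$ with $g(z_0)=0.086$. For clean tags,

$$\varphi_J(z_0)=0.00387>1/266,\qquad \varphi_L(z_0)=-0.004<-1/266.$$

By Lemma 2, the minimizer returns a tag that is correct 9% of the time, although another tag is correct 95.5% of the time.

Now delete each training tag with probability $0.1$. By Theorem 2, the top tag is correct at least 9.55% of the time. Only the best tag meets this bound, so the precision rises from 9% to 95.5%.

### B. Example (II): Dependence on the Noise Rates

Table I evaluates (1) with no deletion and at the three deletion rates used in [3]. The first row is a valid guarantee for every $K$ and $m$. The other rows are valid for $K=1$ at every $m$, and for general $K$ in the limit $K/m\to0$.

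TABLE I
LIMITING WORST-CASE FRACTION OF THE OPTIMAL PRECISION

| | $\theta=0$ | $\theta=0.4$ | $\theta=0.6$ | $\theta=0.8$ |
|---|---|---|---|---|
| $\eta=0$ | 0 | 0.400 | 0.600 | 0.800 |
| $\eta=0.01$ | 0.182 | 0.543 | 0.717 | 0.882 |
| $\eta=0.1$ | 0.481 | 0.778 | 0.900 | 0.985 |

## V. Conclusion

For admissible pairwise losses and unrestricted scores, we have determined the limiting worst-case precision under independent tag noise. Clean tags give no positive guarantee that is uniform in the vocabulary size, whereas deletion at rate $\theta$ guarantees a fraction $\theta$ of the optimum, and this is sharp. The penalty in (12) gives the same guarantee without discarding annotations.

These results concern the bias of the loss, and they do not show that corrupted tags reduce the number of training images needed. The extremal distributions also occasionally assign most of the vocabulary to one image. Two problems remain open: finding the exact ratio when the number of tags per image is bounded, and finding it when a trace norm penalty couples the scores of different images.
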